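\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Mechanism Design with Capped Taxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VCG mechanism maximizes the sum of utilities, but it may charge an agent everything she has at stake. Sinha and Anastasopoulos suggested that a more concave social objective should need smaller taxes. We ask how much welfare must be lost when no tax may exceed $\tau$, and whether concavity is the best way to meet such a cap. Utilities are linear in the allocation, which may be a lottery. Type sets are compact and convex and contain the indifferent type, and losses are measured in the worst case over a known linear cost.

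For dominant strategies, suppose that the agents share a full-dimensional type set and that one guarantee must hold for all population sizes. We prove that VCG applied to a suitably concavified objective is then exactly optimal among truthful mechanisms. The optimal loss is determined by the sequential Rademacher complexity of the environment, up to absolute constant factors in the loss and the cap. For Bayesian implementation with worst-case independent priors and any number of agents, the classical Rademacher complexity determines the loss in the same way. For a public good with $m$ levels and monotone utilities in $[0,1]$, a small cap and a large population, the loss is of order $1/\tau$ in the Bayesian case and $(\log m)/\tau$ in dominant strategies.
\end{abstract}

\section{Introduction}\label{secintro}

Mechanism design with quasi-linear utilities obtains truthful reports by means of taxes. The Vickrey--Clarke--Groves (VCG) mechanism~\cite{clarke,groves} charges each agent the harm she causes to the others, and in this way maximizes the sum of utilities (SoU) in a population of any size. The charge to a pivotal agent can be as large as her whole stake in the decision. This is an obstacle when agents have little money, or when only token payments are acceptable.

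Sinha and Anastasopoulos~\cite{sinha} point out that the standard theory offers no control over the range of the taxes. They propose replacing the SoU by a more concave objective, both to make allocations fairer and to reduce the variation in taxes. They give conditions under which a small concave perturbation is implementable, and they observe a large reduction of taxes in a numerical example with two types. Their proposal leads to three questions. How much welfare does a given limit on taxes cost? Can a mechanism of a different kind do better than a concave objective? Does the answer depend on whether implementation is Bayesian or in dominant strategies?

Payment limits have mostly been studied in auctions~\cite{laffont,chawla}. For public decisions, VCG taxes are known to be small in large populations under distributional or regularity assumptions~\cite{rob,wagner}, and regularization bounds the total payments in the classification auctions of~\cite{sadi}. The closest mechanism to ours is that of Huang and Kannan~\cite{huang}, who add an entropy term to the SoU to obtain privacy. With $m$ alternatives, their mechanism can be tuned to have taxes at most $\tau$ and loss $O((\log m)/\tau)$. Lower bounds are known for private rules and for Lipschitz rules~\cite{huang,epasto}. They do not apply here, because a cap on taxes does not limit an agent's influence. A dictator, for example, pays nothing.

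A lower bound therefore has to cover all truthful mechanisms. Roberts' theorem~\cite{roberts} does so for deterministic mechanisms on the unrestricted domain, but its conclusion fails for lotteries and for restricted domains. Dughmi and Vondr\'ak~\cite{dughmi} convert randomized truthful mechanisms for public projects into approximate maximizers over a range. Their conversion scales the valuations up and preserves an approximation ratio, not a bound on payments.

This paper addresses the three questions for utilities that are linear in the allocation and for compact convex type sets containing $0$. The loss is the total shortfall in welfare, in the worst case over a known linear cost. We concavify the objective by subtracting a convex function $f(x)$ of the allocation. In~\cite{sinha} the concave term acts on the reported utilities instead. Our form is always implementable, and it is aimed at the taxes rather than at fairness.

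The main result concerns dominant strategies when the agents share a full-dimensional type set. Suppose that for every population size and cost there is some truthful mechanism with taxes at most $\tau$ and loss at most $L$. We show that one concavified VCG mechanism then achieves the same $\tau$ and the same $L$. The best $L$ is, up to constant factors in $L$ and $\tau$,
\begin{equation}\label{eqintro}
\max_{n}\,\big[R(n)-\tau n\big],
\end{equation}
where $R$ is the sequential Rademacher complexity, which governs online learning~\cite{rakhlin}.

For Bayesian implementation with worst-case independent priors we prove the same formula with the classical Rademacher complexity, which governs statistical learning~\cite{bartlett}. This result holds for each number of agents and extends to agent-specific type sets, so it covers private consumption. The two complexities can be far apart. In the standard problem of choosing the level of a public good, dominant strategies lose more by a factor logarithmic in the number of levels, once the cap is small and the population is polynomially large.

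Several tools come from elsewhere. Building a smooth convex function from a martingale inequality goes back to Pisier~\cite{pisier} and underlies the universality of mirror descent~\cite{srebro}. Smoothing a maximizer by noise is standard in online learning~\cite{kalai}, and thresholds are the classical example separating the two learning models~\cite{littlestone}. An analogous link between privacy and online learning is proved in~\cite{alon}. The main new step here is an averaging argument that extracts a single convex potential from an arbitrary truthful mechanism while keeping track of its taxes.

Section~\ref{seccp} sets up the model. Sections~\ref{secds} and~\ref{secbne} treat dominant strategy and Bayesian implementation, and Section~\ref{secfull} adds budget balance and uniqueness of equilibrium. Examples are in Section~\ref{secexam} and open points in Section~\ref{secdisc}. The longer proofs are in the appendices.

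\section{Centralized Problem}\label{seccp}

The agents are $\mN=\{1,\dots,N\}$, and the allocations form a nonempty compact convex set $\mX\subset\bbR^d$. Agent $i$ has a private type $\theta_i\in\Theta_i\subset\bbR^d$ and net utility $\theta_i\cdot x-t_i$, where $t_i$ is her tax. Each $\Theta_i$ is compact and convex and contains $0$. There is a known cost $c\cdot x$ with $c\in\bbR^d$, which enters the objective but need not be financed by the taxes. Put
\begin{equation}
s(\theta)=\sum_{i\in\mN}\theta_i-c,\qquad h(s)=\max_{x\in\mX}\,s\cdot x .
\end{equation}
The largest possible welfare is $h(s(\theta))$. The function $h$ is convex, positively homogeneous and subadditive. We write $|\cdot|$ for the Euclidean norm and $B_r$ for the open ball of radius $r$ about $0$.

Lotteries over finitely many alternatives have this form, with arbitrary utilities and costs. Private consumption is the case in which $\Theta_i$ is supported on agent $i$'s own coordinates.

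A \emph{mechanism} is a Borel map $(\tilde x,t):\prod_i\Theta_i\to\mX\times\bbR^N$. A randomized mechanism is represented by its expectation. The mechanism is \emph{$\tau$-capped} if $0\le t_i\le\tau$ for all agents and reports. Taxes in any other interval of length $\tau$ can be shifted to this one without changing incentives. The \emph{loss} at a profile is
\begin{equation}
\ell(\theta)=h(s(\theta))-s(\theta)\cdot\tilde x(\theta).
\end{equation}

Let $f:\mX\to\bbR\cup\{+\infty\}$ be convex, lower semicontinuous and not identically $+\infty$. The concavified problem is
\begin{equation}\label{eqcp}
\Phi(s)=\max_{x\in\mX}\,\big[s\cdot x-f(x)\big].
\end{equation}
Its set of maximizers is the subdifferential $\partial\Phi(s)$. Conversely, every finite convex $\Phi$ on $\bbR^d$ whose subgradients lie in $\mX$ arises from~\eqref{eqcp}, with $f$ its convex conjugate~\cite[Thm.~23.5]{rockafellar}. We call such a $\Phi$ a \emph{potential}.

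Let $\hat x(s)$ be the element of $\partial\Phi(s)$ of least norm. With $s=s(\theta)$, the \emph{concavified VCG mechanism} allocates $\hat x(s)$ and charges
\begin{equation}\label{eqtax}
t_i(\theta)=\theta_i\cdot\hat x(s)-\Phi(s)+\Phi(s-\theta_i).
\end{equation}
It is a distributional affine maximizer with Clarke taxes~\cite{dobzinski,huang}, and $f=0$ gives VCG. The following facts are standard.

\begin{lemma}\label{lembasic}
(a) In a concavified VCG mechanism, truth-telling is a dominant strategy and
\begin{gather}
0\le t_i(\theta)\le\Phi(s+\theta_i)+\Phi(s-\theta_i)-2\Phi(s),\label{eqsecond}\\
s\cdot\hat x(s)\ge\Phi(s)-\Phi(0).\label{eqwelf}
\end{gather}
(b) If $\Phi$ is convex and $h\le\Phi\le h+C$, then $\Phi$ is a potential and its mechanism has loss at most $C$.
\end{lemma}

\begin{proof}
Let $u=s-\theta_i$. The report $\phi$ gives agent $i$ the net utility
\[
\Phi(u+\phi)+(\theta_i-\phi)\cdot\hat x(u+\phi)-\Phi(u).
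\]
This is at most $\Phi(u+\theta_i)-\Phi(u)$, with equality at $\phi=\theta_i$. The bounds \eqref{eqsecond} and \eqref{eqwelf} are the subgradient inequality at $s$, evaluated at $s\mp\theta_i$ and at $0$.

For (b), let $x\in\partial\Phi(s)$. Then $\Phi(s)+\lambda z\cdot x\le h(s)+\lambda h(z)+C$ for all $z$ and $\lambda>0$. Letting $\lambda\to\infty$ gives $z\cdot x\le h(z)$ for all $z$, so $x\in\mX$. The loss bound follows from~\eqref{eqwelf}.
\end{proof}

The report $0$ is not taxed and has the same effect as abstaining. Every agent therefore weakly prefers taking part to abstaining.

\section{Dominant Strategy Implementation}\label{secds}

A mechanism is dominant strategy incentive compatible (DSIC) if, for all $i$, $\theta$ and $\phi_i\in\Theta_i$,
\[
\theta_i\cdot\tilde x(\theta)-t_i(\theta)\ge\theta_i\cdot\tilde x(\phi_i,\theta_{-i})-t_i(\phi_i,\theta_{-i}).
\]
This section uses the following assumption.

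\paragraph*{\textbf{Condition (D)}}
All agents have the same type set $\Theta$, and $\Theta$ has nonempty interior.

Fix a closed ball of radius $2\rho>0$ about a point $\theta^\circ$ that is contained in $\Theta$. Let
\[
\Delta=\max_{a\in\Theta}|a|,\qquad \omega=\max_{a\in\Theta}\,[h(a)+h(-a)].
\]
Thus $\omega$ is the largest stake an agent can have in the decision. Define
\begin{equation}
L_D(\tau,N)=\sup_{c}\ \inf_{(\tilde x,t)}\ \sup_{\theta}\ \ell(\theta),
\end{equation}
where the infimum is over all $\tau$-capped DSIC mechanisms for the given $N$ and $c$. Freezing one report at $0$ shows that $L_D(\tau,N)$ is nondecreasing in $N$. The best guarantee that holds for all population sizes is
\[
L_D(\tau)=\sup_N L_D(\tau,N).
\]
Our main theorem says that concavification attains it.

\begin{theorem}\label{thmopt}
Assume Condition (D) and let $\tau>0$. There is a convex $f$, depending only on $\mX$, $\Theta$ and $\tau$, such that for every $N$ and $c$ the concavified VCG mechanism is $\tau$-capped and has loss at most $L_D(\tau)$ at every profile.
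\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{appopt}.
\end{proof}

The proof rests on two observations. When many agents shift their reports by the same vector, the smoothed allocation moves as the gradient of a convex function. Such a group can also cancel the reports of a crowd of random size. On average, one more agent is then indistinguishable from a shift of the group.

To evaluate $L_D(\tau)$, let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The sequential Rademacher complexity is
\begin{equation}\label{eqRD}
R_D(n)=\max_{w}\ \E\,h\Big(\sum_{j=1}^n\sigma_j\,w_j(\sigma_1,\dots,\sigma_{j-1})\Big),
\end{equation}
where each $w_j$ is a function with values in $\Theta$. For $\gamma>0$ put
\begin{equation}
\Lambda_D(\gamma)=\max_{n\ge0}\,\big[R_D(n)-\gamma n\big].
\end{equation}
This is finite, since $R_D(n)\le\Delta\sqrt n\max_{x\in\mX}|x|$.

\begin{theorem}\label{thmds}
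Assume Condition (D). For every $\tau>0$,
\begin{equation}
\tfrac18\,\Lambda_D(3\tau)\le L_D(\tau)\le2\,\Lambda_D(\tau/4).
\end{equation}
More precisely, let $n\ge1$ and $K=\lfloor4\omega/\tau\rfloor+1$, and let $V$ be the smaller of $2^n$ and the number of extreme points of $\Theta$. If $N\ge2(n+2+2KV)\Delta/\rho$, then
\begin{equation}\label{eqfinite}
L_D(\tau,N)\ge\tfrac18\big[R_D(n)-3\tau n\big].
\end{equation}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{appds}.
\end{proof}

\begin{remark}
Let $n^*(\gamma)$ be the largest $n$ with $R_D(n)\ge\gamma n$. Since $R_D$ is nondecreasing,
\[
\gamma\,n^*(2\gamma)\le\Lambda_D(\gamma)\le\gamma\,(n^*(\gamma)+1).
\]
The loss is thus roughly the cap times the number of rounds an online learner needs to bring its average regret down to the cap.
\end{remark}

\begin{remark}
If $0$ is interior to $\Theta$, then restricting to $c=0$ does not change $L_D(\tau)$. For large $k$, the cost $c$ is reproduced by $k$ extra agents whose reports are frozen at $-c/k$.
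\end{remark}

\section{Bayesian Implementation}\label{secbne}

Condition (D) is now dropped, and $N$ and $\Theta_1,\dots,\Theta_N$ are fixed. The types are independent, with commonly known priors $p=(p_i)$. A mechanism is Bayesian incentive compatible (BIC) if the inequality defining DSIC holds in expectation over $\theta_{-i}$. Define
\begin{equation}
L_B(\tau,N)=\sup_{c,\,p}\ \inf_{(\tilde x,t)}\ \E\,\ell(\theta),
\end{equation}
where the infimum is over all $\tau$-capped BIC mechanisms for the given $c$ and $p$. The cap still applies at every profile.

For $A\subseteq\mN$ and $\gamma>0$ let
\begin{align}
R_B(A)&=\max_{w_i\in\Theta_i,\ i\in A}\ \E\,h\Big(\sum_{i\in A}\sigma_iw_i\Big),\label{eqRB}\\
\Lambda_B(\gamma)&=\max_{A\subseteq\mN}\,\big[R_B(A)-\gamma|A|\big].
\end{align}
With a common type set, $R_B(A)$ depends only on $n=|A|$ and is written $R_B(n)$. It differs from~\eqref{eqRD} only in that the vectors are chosen before any sign is seen.

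\begin{theorem}\label{thmbayes}
With independent types, for every $N$ and every $\tau>0$,
\begin{equation}
\tfrac14\,\Lambda_B(\tau)\le L_B(\tau,N)\le8\,\Lambda_B(\tau/16).
\end{equation}
The lower bound holds already for priors with at most two types per agent.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{appbayes}.
\end{proof}

The mechanism for the upper bound replaces the reports of a set $A$ of agents by their prior means. It runs a concavified VCG mechanism on the other agents and charges each of them her interim expected tax. The set $A$ and the concavification are chosen together, by one maximization.

\section{Budget Balance and Full Implementation}\label{secfull}

Two further requirements are considered in~\cite{sinha}. One is strong budget balance (SBB), meaning $\sum_it_i=0$ at every profile. The other is that truth-telling be the only equilibrium. For SBB we use two known devices: the redistribution of d'Aspremont and G\'erard-Varet~\cite{dagv}, and a randomly chosen agent who receives the revenue (see~\cite{nath}).

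\begin{corollary}\label{corfull}
Let $N\ge2$ and $\tau>0$, and fix any $c$.
\begin{enumerate}
\item[(a)] For independent priors there is a BIC mechanism with SBB, taxes in $[-\tau,\tau]$ and expected loss at most $8\Lambda_B(\tau/16)$.
\item[(b)] Assume Condition (D) and that $\mX$ has nonempty interior. For every $\delta>0$ there is a mechanism with SBB, taxes in $[-\tau,\tau]$ and loss at most $L_D(\tau)+\omega+\delta$, in which truth-telling is strictly dominant. It is therefore the only Bayesian Nash equilibrium, whatever the beliefs.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof is in Appendix~\ref{appfull}.
\end{proof}

Taxes in $[-\tau,\tau]$ become $2\tau$-capped after a shift. The earlier lower bounds thus apply to these mechanisms with $2\tau$ in place of $\tau$.

\section{Examples}\label{secexam}

Let the alternatives be $0,1,\dots,m-1$, where $m\ge2$ and alternative $0$ has utility zero. Then $\mX=\{x\in\bbR_+^{m-1}:\sum_jx_j\le1\}$, and $h(s)=\max_js_j$ with the convention $s_0=0$. Consider
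\begin{align*}
\Theta^{\rm all}&=[-1,1]^{m-1},\\
\Theta^{\rm mon}&=\{a:\ 0\le a_1\le\dots\le a_{m-1}\le1\}.
\end{align*}
The first type set describes unrelated projects. The second describes the levels of a public good, of which everyone prefers more. Below, $\asymp$ denotes equality up to absolute constant factors.

\begin{corollary}\label{corexam}
There is an absolute constant $C$ such that the following hold for $0<\tau\le1/18$.
\begin{enumerate}
\item[(a)] For $\Theta^{\rm all}$ and $N\ge C\tau^{-2}\log m$,
\[
L_B(\tau,N)\asymp L_D(\tau,N)\asymp\frac{\log m}{\tau}.
\]
\item[(b)] For $\Theta^{\rm mon}$ and $N\ge C\tau^{-2}m^{5/2}$,
\[
L_B(\tau,N)\asymp\frac1\tau,\qquad L_D(\tau,N)\asymp\frac{\log m}{\tau}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The proof is in Appendix~\ref{appexam}.
\end{proof}

By (a), the entropy term of~\cite{huang} has the optimal order for unrelated projects, even among Bayesian mechanisms. By (b), a Bayesian designer can refine the levels of a public good indefinitely at bounded loss, while a designer who needs dominant strategies in all population sizes cannot.

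The last example shows that Theorem~\ref{thmopt} needs the convexity of $\Theta$. For $1\le p<m$ let $w^p$ be the indicator vector of the levels $j\ge p$. Let $\Theta^*$ consist of the vectors $\lambda w^p$ with $\lambda\in[0,1]$. Its convex hull is $\Theta^{\rm mon}$.

\begin{proposition}\label{propstar}
Let $0<\tau\le1/18$. On $\Theta^*$, for every $N$ and $c$, there is a $\tau$-capped DSIC mechanism with loss at most $1/(4\tau)$. In contrast, a concavified VCG mechanism that is $\tau$-capped on $\Theta^*$ for all $N$ and $c$ has worst-case loss $\Omega((\log m)/\tau)$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{appstar}.
\end{proof}

\section{Discussion and Conclusions}\label{secdisc}

The expectation in~\cite{sinha} that concavity reduces taxes holds in a strong form once the concave term is placed on the allocation. Under Condition (D), and for guarantees that hold in all population sizes, no DSIC mechanism trades taxes against welfare better than a concavified VCG mechanism. The trade-off is given by~\eqref{eqintro} up to constant factors. Passing to Bayesian implementation with independent priors replaces the online complexity in that formula by the statistical one.

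Some questions remain open. We have not determined $L_D(\tau,N)$ in general for populations below the threshold in Theorem~\ref{thmds}, nor for agent-specific type sets. With correlated priors the worst-case Bayesian loss lies between $L_B$ and $L_D$. This settles its order for $\Theta^{\rm all}$ but not for $\Theta^{\rm mon}$. Finally, the optimal $f$ comes from a compactness argument, and we make no claim that it can be computed efficiently.

\begin{thebibliography}{99}
\bibitem{clarke} E.~H. Clarke, ``Multipart pricing of public goods,'' \emph{Public Choice}, vol.~11, 1971.
\bibitem{groves} T.~Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.
\bibitem{sinha} A.~Sinha and A.~Anastasopoulos, ``Mechanism design for fair allocation,'' arXiv:1504.05670, 2015.
\bibitem{laffont} J.-J. Laffont and J.~Robert, ``Optimal auction with financially constrained buyers,'' \emph{Economics Letters}, vol.~52, 1996.
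\bibitem{chawla} S.~Chawla, D.~Malec, and A.~Malekian, ``Bayesian mechanism design for budget-constrained agents,'' arXiv:1103.6280, 2011.
\bibitem{rob} R.~Rob, ``Asymptotic efficiency of the demand revealing mechanism,'' \emph{J. Economic Theory}, vol.~28, 1982.
\bibitem{wagner} J.~Wagner and R.~Meir, ``Strategy-proof budgeting via a VCG-like mechanism,'' arXiv:2303.06923, 2023.
\bibitem{sadi} B.~Sadi, E.~Saig, and N.~Rosenfeld, ``Welfare-optimal classification with accuracy auctions,'' arXiv:2606.02435, 2026.
\bibitem{huang} Z.~Huang and S.~Kannan, ``The exponential mechanism for social welfare: Private, truthful, and nearly optimal,'' in \emph{Proc. FOCS}, 2012.
\bibitem{epasto} A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis, ``Optimal approximation-smoothness tradeoffs for soft-max functions,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{roberts} K.~Roberts, ``The characterization of implementable choice rules,'' in \emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.
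\bibitem{dughmi} S.~Dughmi and J.~Vondr\'ak, ``Limitations of randomized mechanisms for combinatorial auctions,'' arXiv:1109.1055, 2011.
\bibitem{rakhlin} A.~Rakhlin, K.~Sridharan, and A.~Tewari, ``Online learning via sequential complexities,'' \emph{J. Machine Learning Research}, vol.~16, 2015.
\bibitem{bartlett} P.~L. Bartlett and S.~Mendelson, ``Rademacher and Gaussian complexities: Risk bounds and structural results,'' \emph{J. Machine Learning Research}, vol.~3, 2002.
\bibitem{pisier} G.~Pisier, ``Martingales with values in uniformly convex spaces,'' \emph{Israel J. Mathematics}, vol.~20, 1975.
\bibitem{srebro} N.~Srebro, K.~Sridharan, and A.~Tewari, ``On the universality of online mirror descent,'' in \emph{Proc. NIPS}, 2011.
\bibitem{kalai} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Computer and System Sciences}, vol.~71, 2005.
\bibitem{littlestone} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.
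\bibitem{alon} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran, ``Private and online learnability are equivalent,'' \emph{J. ACM}, vol.~69, 2022.
\bibitem{rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{dobzinski} S.~Dobzinski and S.~Dughmi, ``On the power of randomization in algorithmic mechanism design,'' arXiv:0904.4193, 2009.
\bibitem{dagv} C.~d'Aspremont and L.-A. G\'erard-Varet, ``Incentives and incomplete information,'' \emph{J. Public Economics}, vol.~11, 1979.
\bibitem{nath} S.~Nath and T.~Sandholm, ``Efficiency and budget balance in general quasi-linear domains,'' arXiv:1610.01443, 2016.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thmopt}}\label{appopt}

The next lemma extracts an approximate potential from any DSIC mechanism with enough agents.

\begin{lemma}\label{lemavg}
Assume Condition (D). Let $W\subset\Theta$ be finite, let $K\ge1$ be an integer, and let $r>0$. Put
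\[
k=\big\lceil(r+K|W|\Delta)/\rho\big\rceil,\qquad N=k+K|W|+1,
\]
and let $L>L_D(\tau,N)$. There is a smooth convex function $\Psi$ on $B_r$ whose gradient $y=\nabla\Psi$ has the following properties.
\begin{enumerate}
\item[(i)] For all $s\in B_r$, $y(s)\in\mX$ and $s\cdot y(s)\ge h(s)-L$.
\item[(ii)] For each $u$ with $|u|<r-\Delta$ there are numbers $T_a\in[0,\tau]$, $a\in W$, such that for all $a,b\in W$,
\[
a\cdot\big(y(u+b)-y(u+a)\big)\le T_b-T_a+2\omega/K .
\]
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{appavg}. We also use that $L^*=L_D(\tau)$ is finite. This follows from the upper bound in Appendix~\ref{appds}, which does not depend on the present argument.

\begin{proof}[Proof of Theorem~\ref{thmopt}]
Let $\{a^1,a^2,\dots\}$ be dense in $\Theta$. For $j\ge1$ apply the lemma with $r=j$, $K=j^2$, $L=L^*+1/j$ and
\[
W=\{(l/j)\,a^p:\ 0\le l\le j,\ 1\le p\le j\}.
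\]
Call the resulting function $\Psi_j$, normalized so that $\Psi_j(0)=0$.

Fix $s\in\bbR^d$ and $a=a^p$, and let $j$ be large. Put $u=s-a$ and $g_l=a\cdot\nabla\Psi_j(u+(l/j)a)$. Apply (ii) to the pair $\frac{l-1}{j}a,\frac lja$ and sum over $l=1,\dots,j$. The numbers $T$ telescope, and we obtain
\[
g_j-\frac1j\sum_{l=1}^jg_l=\sum_{l=1}^j\frac{l-1}{j}(g_l-g_{l-1})\le\tau+\frac{2\omega}{j}.
\]
Convexity gives $\frac1j\sum_{l=0}^{j-1}g_l\le\Psi_j(s)-\Psi_j(s-a)$. Also $g_j-g_0\le\omega$, because the gradients lie in $\mX$. Hence
\begin{equation}\label{eqapprox}
a\cdot\nabla\Psi_j(s)-\Psi_j(s)+\Psi_j(s-a)\le\tau+3\omega/j .
\end{equation}

The $\Psi_j$ have a common Lipschitz constant. Along a subsequence they converge locally uniformly to a convex $\Phi$ on $\bbR^d$. Every limit point of $\nabla\Psi_j(s)$ along it is a subgradient of $\Phi$ at $s$. So $\nabla\Psi_j(s)\to\nabla\Phi(s)$ wherever $\Phi$ is differentiable. At such a point, (i), \eqref{eqapprox} and the density of the $a^p$ show that $x=\nabla\Phi(s)$ satisfies
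\begin{equation}\label{eqlimit}
\begin{gathered}
x\in\mX,\qquad s\cdot x\ge h(s)-L^*,\\
a\cdot x-\Phi(s)+\Phi(s-a)\le\tau\quad\text{for all }a\in\Theta .
\end{gathered}
\end{equation}

These conditions are closed in $(s,x)$ and convex in $x$. For a finite convex function, $\partial\Phi(s)$ is the closed convex hull of the limits of gradients at points tending to $s$~\cite[Thm.~25.6]{rockafellar}. Thus~\eqref{eqlimit} holds for every $s$ and every $x\in\partial\Phi(s)$. It says that $\Phi$ is a potential, that the loss is at most $L^*$, and that the taxes~\eqref{eqtax} are at most $\tau$. They are nonnegative by Lemma~\ref{lembasic}.
\end{proof}

\section{Proof of Lemma~\ref{lemavg}}\label{appavg}

\begin{proof}
Take $c=k\theta^\circ$ and a $\tau$-capped DSIC mechanism with loss at most $L'<L$ at every profile. Averaging it over all relabellings of the agents preserves DSIC, the cap and the loss bound. We may therefore assume that $\tilde x$ depends only on the multiset of reports.

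Divide the agents into one \emph{probe}, a \emph{crowd} of $K$ agents for each $a\in W$, and $k$ \emph{balancers}. Let $b\in\Theta$, $\nu\in\{0,\dots,K\}^W$ and $s\in B_r$, and let $\xi_1,\dots,\xi_k$ have norm at most $\rho$. Define a profile $\pi(b,\nu,s,\xi)$ as follows.
\begin{itemize}
\item The probe reports $b$.
\item In crowd $a$, the first $\nu_a$ agents report $a$ and the rest report $0$.
\item Balancer $j$ reports $\theta^\circ+z+\xi_j$, where
\[
z=\frac1k\Big(s-\sum_{a\in W}\nu_a\,a\Big).
\]
\end{itemize}
The choice of $k$ gives $|z|<\rho$, so all reports lie in $\Theta$. The sum of the reports minus $c$ is $s+b+\sum_j\xi_j$.

Now let $\nu$ be uniform on $\{0,\dots,K-1\}^W$. Independently, let the $\xi_j$ be i.i.d.\ with a smooth density supported in $B_\eta$, where $0<\eta\le\rho$. Define
\[
y(s)=\E\,\tilde x\big(\pi(0,\nu,s,\xi)\big)\in\mX .
\]

\emph{Step 1: $y$ is the gradient of a convex function.} Fix $\nu$ and let the probe report $0$. For $\mathbf z=(z_1,\dots,z_k)\in B_\rho^k$, let balancer $j$ have the type $\theta^\circ+z_j+\xi_j$ and report it. Let $G(\mathbf z)$ be the expected allocation and $U_j(\mathbf z)$ the expected net utility of balancer $j$. Both are convolutions of bounded Borel functions with a smooth compactly supported density, so both are smooth. Applying DSIC for each $\xi$ and taking expectations gives
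\[
U_j(z_j',\mathbf z_{-j})\ge U_j(\mathbf z)+(z_j'-z_j)\cdot G(\mathbf z).
\]
So $U_j$ is convex in $z_j$, with gradient $G$. Each matrix $\partial G/\partial z_j$ is therefore symmetric and positive semidefinite.

The Jacobian of $z\mapsto G(z,\dots,z)$ is the sum of these matrices. The Jacobian of $y$ is $1/k$ times an average of such sums over $\nu$, so it too is symmetric and positive semidefinite. Since $B_r$ is convex, $y=\nabla\Psi$ for a smooth convex $\Psi$.

\emph{Step 2: property (i).} Put $\bar\xi=\sum_j\xi_j$. At the profile $\pi(0,\nu,s,\xi)$ the loss bound reads $(s+\bar\xi)\cdot\tilde x\ge h(s+\bar\xi)-L'$. Hence
\[
s\cdot y(s)\ge h(s)-L'-2k\eta\max_{x\in\mX}|x| .
\]
This gives (i) when $\eta$ is small enough.

\emph{Step 3: property (ii).} Fix $u$ with $|u|<r-\Delta$. For $a\in W$ let $Y_a$ be the expected allocation and $T_a\in[0,\tau]$ the probe's expected tax at $\pi(a,\nu,u,\xi)$. The other reports in this profile do not depend on $a$. DSIC for the probe gives
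\begin{equation}\label{eqprobe}
a\cdot(Y_b-Y_a)\le T_b-T_a\qquad(a,b\in W).
\end{equation}

Let $\nu^{+a}$ be $\nu$ with its $a$-th entry raised by one. The profiles
\[
\pi(a,\nu,u,\xi)\quad\text{and}\quad\pi(0,\nu^{+a},u+a,\xi)
\]
have the same balancer reports. They differ only by exchanging the probe's report with that of one member of crowd $a$. So they yield the same allocation. The laws of $\nu$ and $\nu^{+a}$ are at total variation distance $1/K$. For $w\in\Theta$, the values of $w\cdot x$ on $\mX$ lie in an interval of length at most $\omega$. Therefore
\[
\big|w\cdot\big(Y_a-y(u+a)\big)\big|\le\omega/K\qquad(w\in\Theta,\ a\in W).
\]
Using this twice in~\eqref{eqprobe} gives (ii).
\end{proof}

\section{Proof of Theorem~\ref{thmds}}\label{appds}

\begin{proof}
For a finite convex function $F$ on $\bbR^d$ let
\[
(PF)(s)=\max_{w\in\Theta}\tfrac12\big[F(s+w)+F(s-w)\big].
\]
Then $PF$ is convex and $PF\ge F$. The maximum is attained at an extreme point of $\Theta$, since the bracket is convex in $w$.

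Write $M_n=\sum_{j\le n}\sigma_jw_j(\sigma_1,\dots,\sigma_{j-1})$. Backward induction gives $(P^nh)(s)=\max_w\E\,h(s+M_n)$. In particular, the maximum in~\eqref{eqRD} is attained by functions $w_j$ whose values are extreme points. Subadditivity of $h$ gives
\begin{equation}\label{eqP}
h\le P^nh\le h+R_D(n).
\end{equation}

\emph{Upper bound.} Let $n\ge1$ be the least integer with $R_D(n)\le\tau n/2$, and put
\[
\Phi=\frac1n\sum_{j=0}^{n-1}P^jh .
\]
For $0\le j<n$ we have $R_D(j)\ge\tau j/2$, and so
\[
R_D(j)\le2R_D(j)-\tau j/2\le2\Lambda_D(\tau/4).
\]
Thus $h\le\Phi\le h+2\Lambda_D(\tau/4)$. By Lemma~\ref{lembasic}(b), $\Phi$ is a potential with loss at most $2\Lambda_D(\tau/4)$.

The maximum of an average is at most the average of the maxima. With~\eqref{eqP} this gives
\[
P\Phi\le\frac1n\sum_{j=1}^{n}P^jh=\Phi+\frac{P^nh-h}{n}\le\Phi+\frac\tau2 .
\]
By~\eqref{eqsecond}, every tax lies in $[0,\tau]$.

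\emph{Lower bound.} It suffices to prove~\eqref{eqfinite}. Choose optimal $w_j$ in~\eqref{eqRD} with extreme points as values. They take at most $V$ values in all. Let $W$ consist of these values and their halves, and let $r=(n+2)\Delta$. With $K$ as in the theorem, the number of agents in Lemma~\ref{lemavg} is at most
\[
(n+2+2KV)\Delta/\rho+2KV+2\le N,
\]
where we used $\Delta\ge\rho$. The lemma therefore applies with any $L>L_D(\tau,N)$.

Let $w$ be a value of some $w_j$, and let $|s|\le n\Delta/4$. Apply (ii) with $a=w/2$, $b=w$ and $u=s-3w/4$. Since $2\omega/K\le\tau/2$, we get
\[
w\cdot\big(y(s+w/4)-y(s-w/4)\big)\le3\tau .
\]
Convexity gives $\Psi(s\pm w/4)-\Psi(s)\le\pm(w/4)\cdot y(s\pm w/4)$. Adding these two inequalities,
\[
\Psi(s+w/4)+\Psi(s-w/4)-2\Psi(s)\le3\tau/4 .
\]
Apply this at $s=M_{j-1}/4$ and $w=w_j$ for $j=1,\dots,n$. It follows that
\[
\E\,\Psi(M_n/4)\le\Psi(0)+3\tau n/8 .
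\]
On the other hand, (i) and convexity give
\begin{align*}
\tfrac18h(M_n)-L&\le(M_n/8)\cdot y(M_n/8)\\
&\le\Psi(M_n/4)-\Psi(M_n/8).
\end{align*}
By Jensen's inequality, $\E\,\Psi(M_n/8)\ge\Psi(0)$. Taking expectations yields $R_D(n)/8-L\le3\tau n/8$. Now let $L$ decrease to $L_D(\tau,N)$.
\end{proof}

\section{Proof of Theorem~\ref{thmbayes}}\label{appbayes}

\begin{proof}
\emph{Lower bound.} Fix $A$ and optimal vectors $w_i$ in~\eqref{eqRB}. Give agent $i\in A$ the type $(3+\sigma_i)w_i/4$, which is $w_i$ or $w_i/2$. Give the other agents the type $0$, and let $c=\frac34\sum_{i\in A}w_i$. Then $s(\theta)=\frac14\sum_{i\in A}\sigma_iw_i$, and the expected optimal welfare is $R_B(A)/4$.

Consider a $\tau$-capped BIC mechanism, and let $q_i^\pm=\E[w_i\cdot\tilde x\mid\sigma_i=\pm1]$. The type $w_i/2$ does not gain by reporting $w_i$, so $\frac12(q_i^+-q_i^-)\le\tau$. The left side equals $\E[\sigma_iw_i\cdot\tilde x]$. The expected welfare of the mechanism is therefore at most $\tau|A|/4$. Maximizing the difference over $A$ gives the lower bound.

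\emph{Upper bound: the mechanism.} Fix $c$ and $p$, and let $\mu_i=\E\theta_i\in\Theta_i$. For $A\subseteq\mN$ and vectors $w_i\in\Theta_i$, $i\in A$, put
\[
S_A=\sum_{i\notin A}\theta_i+\sum_{i\in A}\mu_i-c,\qquad Z=8\sum_{i\in A}\sigma_iw_i ,
\]
where the signs are independent of the types. Choose $A$ and $(w_i)$ to maximize
\begin{equation}\label{eqmax}
\E\,h(S_A+Z)-\tau|A|/2 .
\end{equation}
A maximizer exists by compactness. Let $\Phi(s)=\E\,h(s+Z)$. Then $h\le\Phi\le h+8R_B(A)$, so $\Phi$ is a potential.

The mechanism allocates $\hat x(S_A)$. Agents in $A$ have no influence and pay $T_i=0$. For $i\notin A$ let $J_i=S_A-\theta_i$, which is independent of $\theta_i$. On reporting $a$, agent $i$ pays
\[
T_i(a)=\E\big[a\cdot\hat x(J_i+a)-\Phi(J_i+a)+\Phi(J_i)\big].
\]
This is her interim expected tax in the concavified VCG mechanism for the agents outside $A$. By Lemma~\ref{lembasic}, the mechanism is BIC and $T_i\ge0$.

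\emph{The taxes.} Fix $i\notin A$. Write $\mu=\mu_i$ and $\psi(z)=\E\,\Phi(J_i+z)$. By~\eqref{eqsecond},
\begin{equation}\label{eqT}
T_i(a)\le\psi(2a)+\psi(0)-2\psi(a).
\end{equation}
Adding $i$ to $A$ with any $w\in\Theta_i$ cannot increase~\eqref{eqmax}. Hence
\begin{equation}\label{eqopt}
\psi(\mu+8w)+\psi(\mu-8w)\le2\,\E\psi(\theta_i)+\tau .
\end{equation}
Neither \eqref{eqT} nor \eqref{eqopt} changes if an affine function is subtracted from $\psi$. Subtracting one that supports $\psi$ at $\mu$, we may assume that $\psi\ge0$ and $\psi(\mu)=0$.

Let $H=2\,\E\psi(\theta_i)+\tau$. Then $\psi(\mu\pm8w)\le H$ for all $w\in\Theta_i$, including $w=\mu$. For $a\in\Theta_i$ and $\alpha\in\{0,1,2\}$,
\[
\alpha a=\frac\alpha8(\mu+8a)+\frac18(\mu-8\mu)+\frac{7-\alpha}{8}\,\mu .
\]
By convexity, $\psi(\alpha a)\le(\alpha+1)H/8$. The case $\alpha=1$ gives $\E\psi(\theta_i)\le H/4$. So $H\le H/2+\tau$, that is, $H\le2\tau$. Now~\eqref{eqT} gives $T_i(a)\le3H/8+H/8\le\tau$.

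\emph{The loss.} The vector $s(\theta)-S_A$ has mean zero and is independent of $S_A$. Using~\eqref{eqwelf}, and then comparing~\eqref{eqmax} with its value at $A=\emptyset$, we get
\begin{align*}
\E\big[s(\theta)\cdot\hat x(S_A)\big]&=\E\big[S_A\cdot\hat x(S_A)\big]\\
&\ge\E\,\Phi(S_A)-\Phi(0)\\
&\ge\E\,h(s(\theta))+\tau|A|/2-8R_B(A).
\end{align*}
The expected loss is thus at most $8[R_B(A)-\tau|A|/16]\le8\Lambda_B(\tau/16)$.
\end{proof}

\section{Proof of Corollary~\ref{corfull}}\label{appfull}

\begin{proof}
(a) In the mechanism of Appendix~\ref{appbayes}, charge agent $i$
\[
T_i(\theta_i)-\frac1{N-1}\sum_{j\ne i}T_j(\theta_j).
\]
These taxes lie in $[-\tau,\tau]$ and sum to zero. The new term does not depend on her report.

(b) Take the mechanism of Theorem~\ref{thmopt}, replace $c$ by $c+\eta g$ with $g$ a standard Gaussian vector, and average over $g$. The result is DSIC and $\tau$-capped. For small $\eta>0$ its loss is at most $L_D(\tau)+\delta$.

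Suppose that at some profile a type $a$ is indifferent to reporting $b\ne a$, and let $z=a-b$. The subgradient inequality in the proof of Lemma~\ref{lembasic} is then tight for almost every $g$. So $\Phi$ is affine on the segment $[s,s+z]$ for almost every $s$, and by continuity for every $s$. In particular $\Phi$ is affine on the line $\bbR z$, so $z\cdot\hat x(\lambda z)$ is constant in $\lambda$. Because the loss is bounded, this quantity tends to $h(z)$ as $\lambda\to\infty$ and to $-h(-z)$ as $\lambda\to-\infty$. These limits differ, since $\mX$ has nonempty interior. Hence truth-telling is strictly dominant.

Finally, choose an agent $j$ uniformly at random, run this mechanism on the others, and pay its revenue to $j$. Average over $j$. The taxes sum to zero and lie in $[-\tau,\tau]$. Each report is used with probability $1-1/N>0$ and otherwise has no effect, so strict dominance persists. Omitting agent $j$ adds at most $\max_{x\in\mX}[h(\theta_j)-\theta_j\cdot x]\le\omega$ to the loss, by subadditivity of $h$.
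\end{proof}

\section{Proof of Corollary~\ref{corexam}}\label{appexam}

\begin{proof}
\emph{Upper bounds.} For either type set, each coordinate of $M_n$ satisfies $\E\,e^{\lambda M_{n,j}}\le e^{\lambda^2n/2}$. Hence
\[
R_D(n)\le\min_{\lambda>0}\Big(\frac{\ln m}{\lambda}+\frac{\lambda n}2\Big)=\sqrt{2n\ln m},
\]
and $\Lambda_D(\gamma)\le(\ln m)/(2\gamma)$. A DSIC mechanism is BIC, so Theorem~\ref{thmds} gives $L_B(\tau,N)\le L_D(\tau,N)\le4(\ln m)/\tau$.

For $\Theta^{\rm mon}$, the maximum in~\eqref{eqRB} is attained at extreme points, which are $0$ and the vectors $w^p$. Sort the nonzero ones by $p$. Each coordinate of $\sum_i\sigma_iw_i$ is then a partial sum of one simple random walk with at most $n$ steps. Doob's $L^2$ inequality gives $R_B(n)\le2\sqrt n$. So $\Lambda_B(\gamma)\le1/\gamma$ and $L_B(\tau,N)\le128/\tau$.

\emph{Lower bounds.} Let $\gamma\le1/6$ and $b=\lfloor1/(32\gamma^2)\rfloor$, so that $b\ge1/(64\gamma^2)$. If $\Sigma$ is a sum of $b$ independent signs, Khintchine's inequality $\E|\Sigma|\ge\sqrt{b/2}$ gives
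\begin{equation}\label{eqblock}
\E\,\Sigma^+-\gamma b\ge\sqrt{b/8}-\sqrt{b/32}\ge\frac1{46\gamma}.
\end{equation}
Let $q=\lfloor\log_2m\rfloor$. Split $n=qb$ signs into $q$ blocks, with sums $\Sigma_1,\dots,\Sigma_q$.

For $\Theta^{\rm all}$, use throughout block $l$ the type whose value at each alternative is the $l$-th binary digit of its index. Some alternative receives the total $\sum_l\Sigma_l^+$. By~\eqref{eqblock}, $\Lambda_B(\gamma)\ge q/(46\gamma)$ when $N\ge qb$. Theorem~\ref{thmbayes} with $\gamma=\tau$ completes (a).

For $\Theta^{\rm mon}$, a single block with the type $w^1$ gives $L_B(\tau,N)\ge1/(184\tau)$ in the same way.

For $R_D$ we use binary search, starting from the interval of levels $\{0,\dots,2^q-1\}$. In block $l$ use the type $w^p$, where $p$ is the first level in the upper half of the current interval. Then keep the upper half if $\Sigma_l>0$, and the lower half otherwise. The last remaining level receives the total $\sum_l\Sigma_l^+$. Hence $R_D(n)-\gamma n\ge q/(46\gamma)$.

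Now apply~\eqref{eqfinite} with $\gamma=3\tau$. Here $\omega=1$, $V\le m$ and $\Delta\le\sqrt m$. We may take $\theta^\circ_j=j/m$ and $\rho=1/(4m)$. Since $n\le m/\tau^2$ and $K\le5/\tau$, the required population is $O(\tau^{-2}m^{5/2})$. This completes (b).
\end{proof}

\section{Proof of Proposition~\ref{propstar}}\label{appstar}

\begin{proof}
Draw $\zeta$ uniformly from $[0,1/(2\tau)]$, and choose the highest level $j$ with $s_j\ge h(s)-\zeta$. The loss is at most $\E\zeta=1/(4\tau)$. With $h_p(s)=\max_{j\ge p}s_j$, the chosen level is at least $p$ with probability
\[
Q_p(s)=\big(1-2\tau\,[h(s)-h_p(s)]\big)^+ .
\]
Fix an agent, and let $u$ be the sum of the other reports minus $c$. For $z\ge0$ put $F_{p,p'}(z)=Q_p(u+zw^{p'})$. We need two facts about these piecewise linear functions.

First, $0\le F_{p,p'}'\le F_{p',p'}'\le2\tau$ almost everywhere. Along the ray, $h$ and $h_p$ have slope $0$ or $1$, and $h_{p'}$ has slope $1$. Where $h$ rises, so does $h_p$: this is clear if $p\ge p'$, and otherwise $h_p=h$. So the slope of $F_{p,p'}$ is $0$ or $2\tau$. Where it is $2\tau$, $h$ is constant, $h_p$ rises, and $h-h_p<1/(2\tau)$. Then $h_p$ is attained at a level at least $p'$, so $h_{p'}\ge h_p$, and $F_{p',p'}$ also has slope $2\tau$.

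Second, $F_{p,p'}\le F_{p,p}$. Indeed, $h-h_p$ is the positive part of $\max_{j<p}s_j-h_p(s)$. Adding $zw^p$ lowers this difference by exactly $z$, and adding $zw^{p'}$ lowers it by at most $z$.

Charge the report $\lambda'w^{p'}$ the tax $\int_0^{\lambda'}zF_{p',p'}'(z)\,dz\in[0,\tau]$. By the first fact, the net utility of the type $\lambda w^p$ from this report is at most
\begin{multline*}
\lambda F_{p,p'}(0)+\int_0^{\lambda'}(\lambda-z)F_{p,p'}'(z)\,dz\\
\le\int_0^\lambda F_{p,p'}(z)\,dz\le\int_0^\lambda F_{p,p}(z)\,dz .
\end{multline*}
Here the first expression is largest at $\lambda'=\lambda$, where we integrate by parts, and the last step is the second fact. The truthful report gives equality throughout, so the mechanism is DSIC.

For the second claim, note that every $s$ occurs together with every $\theta_i$ for a suitable $c$. For fixed $s$, the tax~\eqref{eqtax} is convex in $\theta_i$. A concavified VCG mechanism that is always $\tau$-capped on $\Theta^*$ is therefore $\tau$-capped on $\Theta^{\rm mon}$. Its loss depends only on $s$, so Corollary~\ref{corexam}(b) applies.
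\end{proof}

\end{document}
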